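\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\lX}{\widetilde{X}}
\newcommand{\tL}{\widetilde{L}}
\newcommand{\aX}{\bar{X}}
\newcommand{\Lag}{\mathfrak{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\y}{\bm{y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Single-Point Convergence of Inexact Distributed Adaptive Spatial Filtering with Non-Smooth Terms and Coupling Constraints}
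\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Distributed Adaptive Signal Fusion (DASF) algorithm computes spatial filters in a sensor network by solving compressed problems at the nodes. With inexact local solvers, it is known to approach the set of stationary points of problems that are either smooth or free of coupling constraints, and to have a limit when this set is finite. We remove both restrictions. We allow non-smooth terms and coupling constraints in the same problem, under a qualification that puts no condition on per-node constraints when there is no coupling, and that is essentially necessary in the smooth case. For semi-algebraic (more generally, definable) problems whose non-smooth terms satisfy a one-sided curvature bound, we prove that the iterates have finite length and converge to a single KKT point. The known $O(1/\sqrt{i})$ bound on a local residual then becomes $o(1/i)$ for a network-wide residual. For principal component and Max-SNR filters the convergence is linear, in any connected network and without an eigenvalue gap. Counterexamples show that the curvature bound cannot be dropped.
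\end{abstract}

\section{Introduction}

The nodes of a wireless sensor network each record a few channels of a larger signal. A spatial filter combines all these channels into a small number of outputs, chosen to optimize a criterion such as captured variance, signal-to-noise ratio (SNR) or mean squared error. Principal component analysis (PCA), Max-SNR filtering, Wiener filtering and linearly constrained minimum variance (LCMV) beamforming are of this type.

Streaming every channel to one processor is expensive in energy and bandwidth, so it is preferable to compute the filter inside the network. When the nodes hold different samples of the same channels, the cost splits over the nodes and consensus-type methods apply \cite{boyd}. In spatial filtering they hold different channels, and the cost depends on correlations that no node can measure alone.

The Distributed Adaptive Signal Fusion (DASF) algorithm \cite{p1} addresses this second situation by letting the nodes take turns in solving a compressed copy of the problem. Its convergence with exact local solvers was studied in \cite{p2} for smooth problems and in \cite{ns1,ns2} for non-smooth ones. The work closest to ours is that of Hovine and Bertrand \cite{hb}, who replace the exact solver by a few descent steps. Under a compressed linear independence constraint qualification (LICQ) at all accumulation points, their main theorem states that the iterates approach the set of stationary points, and converge if this set is finite. They also bound the best local residual after $i$ iterations by $O(1/\sqrt i)$.

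Two limitations remain. First, the stationary set is often infinite. For PCA with two or more outputs, every rotation of a solution is a solution, so \cite{hb} does not exclude that the filter keeps rotating. Second, \cite{ns1,ns2,hb} accept a non-smooth term only if each constraint involves a single node. This rules out PCA, Max-SNR and LCMV filters with a penalty for node or channel selection.

We address both limitations for the same algorithm and the same class of solvers. Two observations make this possible. A node that is not updating only multiplies its filter by a small square matrix, and the usual selection penalties are smooth along such multiplications, even at their kinks. This forces the Lagrange multipliers of different nodes to agree. Next, although the iterates need not have small subgradients, a point patched together from the last update of each node does. Its Lagrangian can be compared with the current cost to second order.

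Some ingredients are borrowed. Comparing the multipliers of the nodes through linear equations is an idea of \cite{p2}, where it is used at fixed points of smooth problems. Reading one block of the optimality conditions from each node appears in \cite{ns1}. The passage from a Kurdyka--{\L}ojasiewicz (KL) inequality to finite length and rates follows \cite{ab,abs,palm}, and KL inequalities for Lagrangian-type functions are used in, e.g., \cite{bst}. However, the theorems of \cite{abs} and their block versions \cite{palm,xy} do not cover DASF, in which the blocks are coupled by constraints and keep moving between their own updates. Their conclusion can in fact fail for DASF on a convex semi-algebraic problem.

Section \ref{sec:problem} states the problem and Section \ref{sec:dasf} recalls the algorithm. Section \ref{sec:main} contains the qualification, the main theorem and the rates. Section \ref{sec:ex} tests the hypotheses on counterexamples, and Section \ref{sec:concl} concludes.

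\section{Problem Statement}
\label{sec:problem}

A connected network has nodes $\mc K=\{1,\dots,K\}$, $K\geq2$. Node $k$ observes $\y_k(t)\in\R^{M_k}$ and owns the block $X_k\in\R^{M_k\times Q}$ of a filter $X\in\R^{M\times Q}$, which acts on the stacked signal $\y$. As in \cite{p2,hb}, the signal statistics are taken to be constant and exactly known. Norms and inner products are those of Frobenius. We consider
\begin{equation}
\label{eq:problem}
\begin{split}
\min_X\;& f(X)+\sum_{k\in\mc K}g_k(X_k)\\
\text{s.t. }& h_j(X)\leq0\;(j\in\mc J_I),\quad h_j(X)=0\;(j\in\mc J_E).
\end{split}
\end{equation}
The function $f(X)=\varphi(X^T\y,X^TB)$ and the finitely many \emph{coupling constraints} $h_j(X)=\eta_j(X^T\y,X^TD_j)$ are smooth. The terms $g_k(X_k)=\gamma_k(X_k^T\y_k,X_k^TA_k)$ may be non-smooth and non-convex. They take values in $\R\cup\{\infty\}$, and can thus encode per-node constraints. We write $L$ for the objective of \eqref{eq:problem}, set to $\infty$ wherever a constraint is violated.

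The two families of \cite{hb} are the \emph{smooth class}, in which all $g_k$ vanish, and the \emph{separable class}, in which there are no $h_j$. An example outside both is
\begin{equation}
\label{eq:gevd}
\min_X\,-\tr(X^TR_yX)+\sum_kg_k(X_k)\;\text{ s.t. }X^TR_nX=I,
\end{equation}
where $R_y$ and $R_n\succ0$ are covariance matrices and
\begin{equation}
\label{eq:group}
g_k(X_k)=\sum_l\norm{A_{k,l}^TX_k}
\end{equation}
is a finite sum of group norms. This is a Max-SNR filter (PCA if $R_n=I$) with node selection when $A_{k,l}$ is a multiple of $I$, and with channel selection when the $A_{k,l}$ are multiples of coordinate vectors.

We use the notation $\nabla h(X)\lambda=\sum_j\lambda_j\nabla h_j(X)$, write $\nabla_k$ for the $k$-th block of a gradient, and define
\begin{equation}
\Lag(X,\lambda)\triangleq f(X)+\sum_kg_k(X_k)+\sum_j\lambda_jh_j(X).
\end{equation}
A multiplier $\lambda$ is \emph{admissible} at a feasible $X$ if $\lambda_j\geq0$ and $\lambda_jh_j(X)=0$ for all $j\in\mc J_I$. A point $X\in\dom L$ is a \emph{KKT point} if, for some admissible $\lambda$,
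\begin{equation}
\label{eq:kkt}
0\in\nabla_kf(X)+\nabla_kh(X)\lambda+\partial g_k(X_k)\quad\forall k.
\end{equation}
Here $\partial$ is the limiting subdifferential, recalled in Section \ref{sec:tools}. In the separable class, \eqref{eq:kkt} is the stationarity condition $0\in\partial L(X)$ of \cite{hb}. It also implies that condition whenever the $g_k$ are convex, and so in the smooth class. Indeed, $\nabla h(X)\lambda$ is a regular normal to the constraint set, and a sum of regular subgradients is a regular subgradient of the sum.

\section{DASF Overview}
\label{sec:dasf}

Each node $q$ is given a spanning tree rooted at $q$. Removing the root splits $\mc K\setminus\{q\}$ into \emph{branches}, which form a partition $\mc P_q$. In a fully-connected network, every branch is a single node. Iteration $i$, with updating node $q=q^i$, has three steps \cite{p1,ns2}.

\emph{1) Aggregation.} Node $q$ receives $\sum_{k\in\B}X_k^{iT}\y_k$ from each branch $\B$, together with the compressed data needed to evaluate the remaining terms of \eqref{eq:problem}.

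\emph{2) Local step.} The local variable is $\lX=(Z,(G_\B)_{\B\in\mc P_q})$, with $Z\in\R^{M_q\times Q}$ and $G_\B\in\R^{Q\times Q}$. It defines a network-wide filter through the linear map $C^i=C_q(X^i)$ given by
\begin{equation}
(C^i\lX)_q=Z,\qquad (C^i\lX)_k=X_k^iG_\B\quad(k\in\B).
\end{equation}
Node $q$ performs $n_i\geq1$ solver steps $\lX^{i,0},\dots,\lX^{i,n_i}$ on $\tL^i(\lX)\triangleq L(C^i\lX)$.

\emph{3) Update.} Writing $\lX^{i,n_i}=(Z^i,(G^i_\B)_\B)$, node $q$ sends $G_\B^i$ to branch $\B$, and $X^{i+1}=C^i\lX^{i,n_i}$.

\begin{definition}[Inexact solver \cite{hb}]
\label{def:solver}
There are constants $R,c>0$ such that, for all $i$ and $0\leq j<n_i$,
\begin{gather}
\lX^{i,0}=(X_q^i,I,\dots,I),\tag{C1}\\
\tL^i(\lX^{i,j})-\tL^i(\lX^{i,j+1})\geq R\norm{\lX^{i,j+1}-\lX^{i,j}}^2,\tag{C2}\\
\dist(0,\partial\tL^i(\lX^{i,j+1}))\leq c\norm{\lX^{i,j+1}-\lX^{i,j}}.\tag{C3}
\end{gather}
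\end{definition}
The positive constants $R^i,c^i$ of \cite{hb} satisfy $\liminf R^i>0$ and $\limsup c^i<\infty$, which amounts to the same. With suitable parameters, proximal and projected gradient steps, the power method and proximally regularized exact solvers all qualify \cite{abs,hb}.

\section{DASF with Non-Smooth Terms and Coupling Constraints}
\label{sec:main}

\subsection{Tools from variational analysis}
\label{sec:tools}

Let $F$ be proper and lower semicontinuous (lsc), and $u\in\dom F$. A \emph{regular subgradient} at $u$ is a $U$ with $F(u')\geq F(u)+\inner{U}{u'-u}+o(\norm{u'-u})$. Consider regular subgradients $U^n$ at points $u^n\to u$ with $F(u^n)\to F(u)$. The limits of such $U^n$ form $\partial F(u)$, and the limits of $s_nU^n$ with $s_n\downarrow0$ form $\partial^\infty F(u)$. The map $\partial F$ is closed along such sequences $u^n$. Adding a $C^1$ function shifts it by the gradient, and for a separable sum it is the product of the subdifferentials \cite{rw}.

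\paragraph{Multiplier rule}
Let $h$ be $C^1$, and let $\mc D$ be a closed convex set containing $h(u)$, with indicator $\delta_{\mc D}$ and normal cone $N_{\mc D}$. Suppose that $(0,0)$ is the only pair $(U,\mu)\in\partial^\infty F(u)\times N_{\mc D}(h(u))$ with $U+\nabla h(u)\mu=0$. Then \cite[10.5, 10.6]{rw}
\begin{equation}
\label{eq:rule}
\partial(F+\delta_{\mc D}\circ h)(u)\subset\partial F(u)+\nabla h(u)N_{\mc D}(h(u)).
\end{equation}

\paragraph{Subgradients along curves}
Suppose that through each $u'\in\dom F$ near $u$ passes a curve with velocity $V(u')$, along which $F$ has a two-sided derivative $e(u')$. If $V$ and $e$ are continuous on $\dom F$, then
\begin{equation}
\label{eq:curve}
\inner{U}{V(u)}=\begin{cases}e(u)&\text{if }U\in\partial F(u),\\0&\text{if }U\in\partial^\infty F(u).\end{cases}
\end{equation}
For a regular subgradient, the first identity follows by moving along the curve in both directions. Taking limits gives \eqref{eq:curve}.

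\paragraph{KL inequality}
We call functions \emph{definable} if they are definable in one common o-minimal structure. Semi-algebraic functions are the main example. Let $F$ be definable and equal to a constant $\bar F$ on a compact set $\Omega\subset\dom\partial F$. Then there are $\eta>0$ and a continuous concave $\xi$ on $[0,\eta)$, with $\xi(0)=0$ and a continuous derivative $\xi'>0$ on $(0,\eta)$, such that
\begin{equation}
\label{eq:kl}
\xi'(F(u)-\bar F)\dist(0,\partial F(u))\geq1
\end{equation}
for all $u$ near $\Omega$ with $0<F(u)-\bar F<\eta$; see \cite{bdls,abrs} and \cite[Lemma 6]{palm}. If $\xi(r)$ can be taken proportional to $r^{1-\theta}$, we say that $F$ has \emph{exponent} $\theta$. A semi-algebraic function always has some exponent $\theta\in[\frac12,1)$ \cite{abrs}.

\subsection{A qualification for the coupling constraints}

Between two of its own updates, node $k$ moves only by $X_k\mapsto X_kG$. We single out the moves of this kind along which $g_k$ is smooth.

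\begin{definition}[Smooth directions]
\label{def:smooth}
A linear subspace $\mc G_k\subset\R^{Q\times Q}$ is a \emph{space of smooth directions} of $g_k$ at $\aX_k\in\dom g_k$ if there are an open neighborhood $\mc U$ of $\aX_k$, a number $\varepsilon_0>0$ and a Lipschitz map $E_k:\mc U\cap\dom g_k\to\R^{Q\times Q}$ with the following property. For all $Y\in\mc U\cap\dom g_k$ and $\Gamma\in\mc G_k$ with $\norm\Gamma\leq\varepsilon_0$, we have $Ye^\Gamma\in\dom g_k$ and
\begin{equation}
\tfrac{d}{ds}g_k(Ye^{s\Gamma})\big|_{s=0}=\inner{E_k(Y)}{\Gamma}.
\end{equation}
\end{definition}

The choice $\mc G_k=\{0\}$ is always possible. For $g_k=0$ and for the penalties \eqref{eq:group}, one can take $\mc G_k=\R^{Q\times Q}$ (see the Appendix).

Given $\aX\in\dom L$, let $\mc A=\{j\mid h_j(\aX)=0\}$. The other constraints are inactive near $\aX$, so from now on $h=(h_j)_{j\in\mc A}$. For $\mu\in\R^{\mc A}$, put
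\begin{equation}
H_k(X)\mu\triangleq X_k^T\nabla_kh(X)\mu.
\end{equation}
For $\B\subset\mc K$, let $\Pi_\B$ be the orthogonal projector onto $\bigcap_{k\in\B}\mc G_k$.

\begin{definition}[Qualified point]
The point $\aX$ is \emph{qualified} if, for some spaces of smooth directions $\mc G_k$, all solutions $\mu_1,\dots,\mu_K\in\R^{\mc A}$ of
\begin{equation}
\label{eq:Q}
\Pi_\B\sum_{k\in\B}H_k(\aX)(\mu_q-\mu_k)=0\quad\forall q\in\mc K,\;\B\in\mc P_q
\end{equation}
satisfy $\mu_1=\dots=\mu_K$.
\end{definition}

\begin{proposition}[Scope of the qualification]
\label{prop:Q}
\leavevmode
\begin{enumerate}
\item In the separable class, every point of $\dom L$ is qualified.
\item In a fully-connected network, \eqref{eq:Q} has only constant solutions if and only if $\mu\mapsto(\Pi_{\{k\}}H_k(\aX)\mu)_k$ is injective. In the smooth class with $\mc G_k=\R^{Q\times Q}$, this is the compressed LICQ of \cite{hb}.
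\item In any network, $\aX$ is qualified if $\mu\mapsto\Pi_{\mc K}\aX^T\nabla h(\aX)\mu$ is injective.
\item In the smooth class, suppose that $\aX$ is not qualified, and that each local problem satisfies the ordinary LICQ, i.e., $\mu\mapsto C_q(\aX)^T\nabla h(\aX)\mu$ is injective. Then, for some strongly convex quadratic $f$, the constant sequence $X^i=\aX$ is a run of DASF and $\aX$ is not a KKT point.
\end{enumerate}
\end{proposition}
\begin{proof}
1) The set $\mc A$ is empty.

2) The system says that $\Pi_{\{k\}}H_k(\aX)\mu_q$ is independent of $q$ for every $k$. Equivalently, all differences $\mu_q-\mu_p$ lie in the kernel of the given map.

3) Apply $\Pi_{\mc K}$ to \eqref{eq:Q} and sum over $\B\in\mc P_q$. This gives $\Pi_{\mc K}\aX^T\nabla h(\aX)\mu_q=\Pi_{\mc K}\sum_kH_k(\aX)\mu_k$, and the right-hand side is independent of $q$.

4) Take a non-constant solution of \eqref{eq:Q} with $\mc G_k=\R^{Q\times Q}$. Add a common vector to the $\mu_k$ so that all their entries are positive. Let $V_k=\nabla_kh(\aX)\mu_k$ and $f(X)=\frac12\norm{X-\aX-V}^2$. By \eqref{eq:Q},
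\[
C_q(\aX)^T\big(\nabla h(\aX)\mu_q-V\big)=0\quad\forall q.
\]
The starting point of each local problem is thus stationary, and a solver that stays there satisfies (C1)--(C3). If $V=\nabla h(\aX)\lambda$ for some $\lambda$, the local LICQ gives $\mu_q=\lambda$ for all $q$, a contradiction.
\end{proof}

We need the qualification in a quantitative form. If $\aX$ is qualified, there is a $\kappa$ such that, for $X$ near $\aX$ and all nodes $p,p'$,
\begin{align}
\norm{\mu_p-\mu_{p'}}&\leq\kappa\max_{q,\,\B\in\mc P_q}\Big\|\Pi_\B\sum_{k\in\B}H_k(X)(\mu_q-\mu_k)\Big\|,\label{eq:Q1}\\
\norm{\mu}&\leq\kappa\max_{\B\in\mc P_p\cup\{\{p\}\}}\Big\|\Pi_\B\sum_{k\in\B}H_k(X)\mu\Big\|.\label{eq:Q2}
\end{align}
Indeed, the linear map in \eqref{eq:Q1} vanishes on constant tuples, is continuous in $X$, and is injective modulo constant tuples at $\aX$. To obtain \eqref{eq:Q2}, take $\mu_p=\mu$ and all other $\mu_k$ zero in \eqref{eq:Q1}. The terms with $q\neq p$ are then at most $\norm{\Pi_{\{p\}}H_p(X)\mu}$.

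\subsection{Convergence and Optimality}

\begin{assumption}
\label{ass:main}
(a) The functions $f$ and $h_j$ have locally Lipschitz gradients. Each $g_k$ is lsc and continuous on its domain. The value $L(X^0)$ is finite and $\{L\leq L(X^0)\}$ is compact.

(b) There are integers $\bar n$ and $m$ such that $n_i\leq\bar n$, and every node updates at least once in any $m$ consecutive iterations.
\end{assumption}

This assumption is in force throughout the section. Part (b) is not listed in \cite{hb}, but the proofs of Lemmas 2 and 3 there use it, and Section \ref{sec:powell} shows that the theorem of \cite{hb} needs it too.

The next assumption is used only for convergence to a single point. It holds trivially in the smooth class.

\begin{assumption}[One-sided curvature at $\aX$]
\label{ass:curv}
There is a $\rho$ such that each $k$ satisfies one of the two conditions below. They concern $\psi(G)\triangleq g_k(YG)$, for all $Y\in\dom g_k$ near $\aX_k$ and all $G,G'\in\dom\psi$ in a fixed neighborhood of $I$.

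(a) For all $S\in\partial g_k(Y)$,
\[
\psi(G)\leq\psi(I)+\inner{S}{YG-Y}+\rho(1+\norm S)\norm{G-I}^2.
\]

(b) The network is fully connected and, for all $U\in\partial\psi(G)$,
\[
\psi(G')\geq\psi(G)+\inner{U}{G'-G}-\rho(1+\norm U)\norm{G'-G}^2.
\]
\end{assumption}

The Appendix verifies (a) for group norms, sparsity constraints and per-node equality constraints, and (b) for convex terms with per-node constraints.

We first bound the steps, then extract a multiplier from each local problem and show that these multipliers agree. This yields optimality, and a comparison of function values then yields convergence. Set
\begin{equation}
d_i^2\triangleq L(X^i)-L(X^{i+1}),\qquad\Delta_i^2\triangleq\sum_{t=i-m+1}^id_t^2,
\end{equation}
with $d_i,\Delta_i\geq0$, and let $w^i\triangleq\dist(0,\partial\tL^i(\lX^{i,n_i}))$. The first lemma is a quantitative version of \cite[Lemmas 1--2]{hb}.

\begin{lemma}[Size of the steps]
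\label{lem:steps}
The values $L(X^i)$ decrease to a limit $\bar L$, which is the value of $L$ at every accumulation point. The quantities $\norm{\lX^{i,n_i}-\lX^{i,0}}$, $\norm{X^{i+1}-X^i}$ and $w^i$ are $O(d_i)$, and $\Delta_i\to0$.
\end{lemma}
\begin{proof}
By (C1) and (C2), $d_i^2\geq R\sum_{j<n_i}\norm{\lX^{i,j+1}-\lX^{i,j}}^2$. The iterates therefore stay in a compact set on which $L$ is continuous, which gives the first claim and $d_i\to0$. The Cauchy--Schwarz inequality gives $\norm{\lX^{i,n_i}-\lX^{i,0}}\leq\sqrt{\bar n/R}\,d_i$, and the maps $C^i$ are uniformly bounded. Finally, (C3) gives $w^i\leq cd_i/\sqrt R$.
\end{proof}

Fix a qualified accumulation point $\aX$. We call iteration $i$ \emph{close} if $i\geq i_0$ and $\norm{X^{i+1}-\aX}\leq\varepsilon$. The following lemmas hold for $\varepsilon$ small enough and $i_0$ large enough, with constants independent of $i$. The \emph{window} of $i$ is $\{i-m+1,\dots,i\}$. For $t$ in this window, Lemma \ref{lem:steps} shows that $X^t$ and $X^{t+1}$ are within $O(\Delta_i)$ of $X^{i+1}$, and that $G_\B^t=I+O(\Delta_i)$. We write
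\[
J_k(X)\triangleq X_k^T\nabla_kf(X)+E_k(X_k)
\]
and $\psi^t_\B(G)\triangleq\sum_{k\in\B}g_k(X_k^tG)$.

\begin{lemma}[Local multipliers]
\label{lem:local}
Let $t$ be in the window of a close iteration, $q=q^t$ and $X=X^{t+1}$. There are a multiplier $\lambda^t=O(1)$ admissible at $X$, and subgradients $S^t\in\partial g_q(X_q)$ and $U_\B^t\in\partial\psi_\B^t(G_\B^t)$, such that $P^t\triangleq\nabla f(X)+\nabla h(X)\lambda^t$ satisfies
\begin{align}
P_q^t+S^t&=O(d_t),\label{eq:own}\\
\sum_{k\in\B}X_k^{tT}P_k^t+U_\B^t&=O(d_t)\quad\forall\B\in\mc P_q.\label{eq:branch}
\end{align}
Moreover, for all $\B\in\mc P_q\cup\{\{q\}\}$,
\begin{equation}
\label{eq:test}
\Pi_\B\sum_{k\in\B}\big(J_k(X)+H_k(X)\lambda^t\big)=O(d_t).
\end{equation}
\end{lemma}
\begin{proof}
Near $u=\lX^{t,n_t}$ we have $\tL^t=f\circ C^t+F+\delta_{\mc D}\circ h\circ C^t$, where
\[
F(\lX)=g_q(Z)+\sum_{\B\in\mc P_q}\psi_\B^t(G_\B)
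\]
and $\mc D$ is a product of copies of $(-\infty,0]$ and $\{0\}$. The cone $N_{\mc D}(h(X))$ consists of the admissible multipliers.

Fix $\B\in\mc P_q\cup\{\{q\}\}$ and $\Gamma\in\bigcap_{k\in\B}\mc G_k$. Through any $\lX\in\dom F$ near $u$, draw the curve that multiplies $G_\B$ (or $Z$, if $\B=\{q\}$) on the right by $e^{s\Gamma}$. Its image under $C^t$ multiplies the blocks $k\in\B$ by $e^{s\Gamma}$ and leaves the others fixed. Let $V$ be its velocity at $u$, so that $\norm V=O(\norm\Gamma)$. By Definition \ref{def:smooth} and \eqref{eq:curve},
\begin{equation}
\label{eq:pair1}
\inner{U}{V}=\sum_{k\in\B}\inner{E_k(X_k)}{\Gamma}\quad\forall U\in\partial F(u),
\end{equation}
and $\inner UV=0$ for $U\in\partial^\infty F(u)$. For any $P\in\R^{M\times Q}$,
\begin{equation}
\label{eq:pair2}
\inner{C^{tT}P}{V}=\sum_{k\in\B}\inner{X_k^TP_k}{\Gamma}.
\end{equation}

Suppose that $U+C^{tT}\nabla h(X)\mu=0$ with $U\in\partial^\infty F(u)$. Pairing with all these $V$ shows that the right-hand side of \eqref{eq:Q2} vanishes for $p=q$. Hence $\mu=0$ and $U=0$, and \eqref{eq:rule} applies. Since $w^t=O(d_t)$, there are an admissible $\lambda^t$ and a $U\in\partial F(u)$ with
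\[
C^{tT}P^t+U=O(d_t).
\]
As $F$ is separable, the blocks of this relation are \eqref{eq:own} and \eqref{eq:branch}. Pairing it with $V$ and using \eqref{eq:pair1}--\eqref{eq:pair2} gives \eqref{eq:test}. The $J_k$ are bounded near $\aX$, so \eqref{eq:test} and \eqref{eq:Q2} bound $\lambda^t$.
\end{proof}

Relation \eqref{eq:own} describes $\partial g_k$ only right after the update of node $k$. Later multiplications may move $X_k$ off a kink and change $\partial g_k$ abruptly. We therefore let $\tau_k$ be the last iteration up to $i$ at which node $k$ updates, which lies in the window of $i$, and define the \emph{patched point} $Y^i$ by
\begin{equation}
Y_k^i\triangleq X_k^{\tau_k+1}.
\end{equation}
It satisfies $Y^i-X^{i+1}=O(\Delta_i)$, but may violate the coupling constraints.

\begin{lemma}[Near-stationarity of the patched point]
\label{lem:agree}
For close $i$ and all $k$, we have $S^{\tau_k}\in\partial g_k(Y_k^i)$ and
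\begin{equation}
\label{eq:patched}
P_k^i+S^{\tau_k}=O(\Delta_i).
\end{equation}
In particular, $\dist(0,\partial_X\Lag(Y^i,\lambda^i))=O(\Delta_i)$.
\end{lemma}
\begin{proof}
Put $\mu_k=\lambda^{\tau_k}$ and $X=X^{i+1}$. The $\mu_k$ are bounded, and $J_k$ and $H_k$ are Lipschitz on $\dom L$ near $\aX$. We can therefore move \eqref{eq:test} from $X^{\tau_q+1}$ to $X$:
\[
\Pi_\B\sum_{k\in\B}\big(J_k(X)+H_k(X)\mu_q\big)=O(\Delta_i)
\]
for all $q$ and $\B\in\mc P_q\cup\{\{q\}\}$. Fix $q$ and $\B\in\mc P_q$. For each $k\in\B$, apply $\Pi_\B$ to the relation of node $k$ and the set $\{k\}$, and subtract it. Since $\Pi_\B\Pi_{\{k\}}=\Pi_\B$, the $J_k$ cancel and
\[
\Pi_\B\sum_{k\in\B}H_k(X)(\mu_q-\mu_k)=O(\Delta_i).
\]
As $\mu_{q^i}=\lambda^i$, \eqref{eq:Q1} gives $\lambda^{\tau_k}-\lambda^i=O(\Delta_i)$. Hence $P^{\tau_k}-P^i=O(\Delta_i)$, and \eqref{eq:own} yields \eqref{eq:patched}. Evaluating the gradients in $P^i$ at $Y^i$ instead of $X$ changes them by $O(\Delta_i)$, which proves the last claim.
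\end{proof}

\begin{lemma}[Value at the patched point]
\label{lem:value}
Under Assumption \ref{ass:curv}, there is an $a>0$ such that, for close $i$,
\begin{equation}
L(X^{i+1})\leq\Lag(Y^i,\lambda^i)+a\Delta_i^2.
\end{equation}
\end{lemma}
\begin{proof}
Write $X=X^{i+1}$ and $Y=Y^i$. Admissibility gives $L(X)=\Lag(X,\lambda^i)$. Expanding the smooth part of $\Lag$ at $X$, we get $L(X)-\Lag(Y,\lambda^i)=\sum_ke_k+O(\Delta_i^2)$, where
\[
e_k=g_k(X_k)-g_k(Y_k)+\inner{P_k^i}{X_k-Y_k}.
\]
For $k=q^i$ we have $e_k=0$. For other $k$, $X_k$ is obtained from $Y_k$ by fewer than $m$ right multiplications, each by a matrix $I+O(\Delta_i)$.

In case (a), write $X_k=Y_kG$ with $G=I+O(\Delta_i)$. The subgradient $S^{\tau_k}$ is bounded by \eqref{eq:patched}, so
\[
e_k\leq\inner{P_k^i+S^{\tau_k}}{X_k-Y_k}+O(\Delta_i^2)=O(\Delta_i^2).
\]

In case (b), use the base point $X_k^i$. We have $X_k=X_k^iG$ with $G=G^i_{\{k\}}$. Inverting the earlier multiplications gives $Y_k=X_k^iG'$ with $G'=I+O(\Delta_i)$. The subgradient $U^i_{\{k\}}$ is bounded by \eqref{eq:branch}, and the same relation gives
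\[
e_k\leq\inner{X_k^{iT}P_k^i+U^i_{\{k\}}}{G-G'}+O(\Delta_i^2)=O(\Delta_i^2).\qedhere
\]
\end{proof}

Let $r_i\triangleq L(X^{i+1})-\bar L$, so that $\Delta_i^2=r_{i-m}-r_i$. For $\mc J_E\subset A\subset\mc A$, let $\Lag_A$ be the restriction of $\Lag$ to multipliers supported in $A$, seen as a function of $(X,\lambda)\in\R^{M\times Q}\times\R^A$.

\begin{lemma}[KL inequality along the iterates]
\label{lem:kl}
Let $f$, $g_k$ and $h_j$ be definable, and let Assumption \ref{ass:curv} hold. There is a function $\Phi$ with the properties of $\xi$ in \eqref{eq:kl} such that
\begin{equation}
\label{eq:kliter}
\Phi'(r_i)\Delta_i\geq1\quad\text{for all close $i$ with $r_i>0$}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:patched}, the $S^{\tau_k}$ are bounded. Passing to the limit along a subsequence with $X^{i+1}\to\aX$ shows that $\partial g_k(\aX_k)\neq\emptyset$. Let $\Lambda$ bound the $\norm{\lambda^i}$. Each $\Lag_A$ is lsc and definable, and equals $\bar L$ on the compact set $\{\aX\}\times\{\norm\lambda\leq\Lambda\}\subset\dom\partial\Lag_A$. It therefore satisfies \eqref{eq:kl} near this set. Adding the finitely many functions $\xi$, we may use the same one for all $A$.

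For close $i$, let $A$ be the set of constraints active at $X^{i+1}$. It contains the support of $\lambda^i$. For $j\in A$, the derivative of $\Lag_A$ in $\lambda_j$ is $h_j(Y^i)=h_j(Y^i)-h_j(X^{i+1})=O(\Delta_i)$. With Lemma \ref{lem:agree}, we obtain a constant $b>0$ such that
\[
\dist(0,\partial\Lag_A(Y^i,\lambda^i))\leq b\Delta_i.
\]
Put $\ell_i=\Lag_A(Y^i,\lambda^i)-\bar L$. As the $g_k$ are continuous on their domains, $\ell_i<\eta$ for close $i$.

If $r_i\leq2a\Delta_i^2$, then $\sqrt{2a/r_i}\,\Delta_i\geq1$. Otherwise, Lemma \ref{lem:value} gives $\ell_i>r_i/2$, and \eqref{eq:kl} gives $b\,\xi'(r_i/2)\Delta_i\geq b\,\xi'(\ell_i)\Delta_i\geq1$. In both cases \eqref{eq:kliter} holds with
\begin{equation}
\label{eq:Phi}
\Phi(r)=2b\,\xi(r/2)+2\sqrt{2ar}.
\end{equation}
\end{proof}

\begin{theorem}[Convergence and Optimality]
\label{th:main}
Let $(X^i)_i$ be generated by DASF with an inexact solver for problem \eqref{eq:problem}, under Assumption \ref{ass:main}.
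\begin{enumerate}
\item Every qualified accumulation point is a KKT point. If all accumulation points are qualified, the distance from $X^i$ to the set of KKT points tends to zero, and $(X^i)_i$ converges if this set is finite.
\item Let $f$, $g_k$ and $h_j$ be definable. If one accumulation point $\aX$ is qualified and satisfies Assumption \ref{ass:curv}, then
\begin{equation}
\sum_{i}\norm{X^{i+1}-X^i}<\infty,
\end{equation}
and the whole sequence converges to the KKT point $\aX$, whatever the number of KKT points.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Take a subsequence of close iterations with $X^{i+1}\to\aX$ and $\lambda^i\to\bar\lambda$. Then $\bar\lambda$ is admissible at $\aX$. We have $Y_k^i\to\aX_k$ and $g_k(Y_k^i)\to g_k(\aX_k)$, and \eqref{eq:patched} gives $S^{\tau_k}\to-\nabla_kf(\aX)-\nabla_kh(\aX)\bar\lambda$. Closedness of $\partial g_k$ yields \eqref{eq:kkt}. A bounded sequence approaches the set of its accumulation points. This set is connected because the steps tend to zero, so it is a single point if it is finite.

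2) If some $r_i$ is zero, then $d_t=0$ for $t>i$ and the sequence is eventually constant. Otherwise, concavity and \eqref{eq:kliter} give, for close $i$,
\[
\Phi(r_i)-\Phi(r_{i+m})\geq\frac{\Delta_{i+m}^2}{\Delta_i}\geq2\Delta_{i+m}-\Delta_i.
\]
If $i,i+m,\dots,i+(p-1)m$ are all close, summation gives
\begin{equation}
\label{eq:sum}
\sum_{l=1}^p\Delta_{i+lm}\leq\Delta_i+\Phi(r_i).
\end{equation}
By Lemma \ref{lem:steps}, there is then a constant $\beta$, independent of $i$ and $p$, with
\begin{equation}
\label{eq:length}
\sum_{t=i+1}^{i+pm}\norm{X^{t+1}-X^t}\leq\beta\big(\Delta_i+\Phi(r_i)\big).
\end{equation}
Since $\aX$ is an accumulation point and $\Delta_i,r_i\to0$, we can choose $i\geq i_0$ such that
\[
\norm{X^{i+1}-\aX}+\beta\big(\Delta_i+\Phi(r_i)\big)\leq\varepsilon.
\]
For this $i$, \eqref{eq:length} shows that $i+pm$ is close whenever $i,\dots,i+(p-1)m$ are. By induction, \eqref{eq:sum} and \eqref{eq:length} hold for all $p$. The sequence thus has finite length, and its limit can only be $\aX$.
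\end{proof}

\begin{remark}[Comparison with \cite{hb}]
By Proposition \ref{prop:Q}, part 1 recovers \cite[Theorem 1]{hb} in the smooth class, removes its qualification in the separable class, and extends it to mixed problems. Continuous gradients suffice for this part, since Lemma \ref{lem:local} is unchanged and Lemma \ref{lem:agree} holds with $o(1)$ in place of $O(\Delta_i)$. Part 2 removes the finiteness condition and needs the qualification at a single point.
\end{remark}

\subsection{Bounds on the Convergence Rate}

The bound of \cite{hb} is $\min_{j\leq i}w^j=O(1/\sqrt i)$, where $w^j$ refers to one local problem. We also bound the network-wide residual
\begin{equation}
\sigma^i\triangleq\inf_{Y,\lambda}\Big\{\norm{Y-X^{i+1}}+\dist(0,\partial_X\Lag(Y,\lambda))\Big\},
\end{equation}
where $\lambda$ ranges over the multipliers admissible at $X^{i+1}$.

\begin{proposition}[Convergence rates]
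\label{prop:rate}
Under the hypotheses of Theorem \ref{th:main}, part 2,
\begin{equation}
\label{eq:littleo}
\min_{j\leq i}\,(w^j+\sigma^j)=o(1/i).
\end{equation}
Suppose further that each $\Lag_A$ has exponent $\theta\in[\frac12,1)$ at the points $(\aX,\lambda)$. In the smooth and separable classes, it suffices that $L$ has exponent $\theta$ at $\aX$. Then
\begin{equation}
\norm{X^i-\aX}=\begin{cases}O(\alpha^i)\text{ for some }\alpha\in(0,1),&\theta=\frac12,\\O\big(i^{-(1-\theta)/(2\theta-1)}\big),&\theta>\frac12.\end{cases}
\end{equation}
\end{proposition}
\begin{proof}
All large $i$ are now close, so $w^i+\sigma^i=O(\Delta_i)$ by Lemmas \ref{lem:steps} and \ref{lem:agree}. We may assume that all $r_i$ are positive. By \eqref{eq:sum}, the $d_i$ and hence the $\Delta_i$ are summable. The minimum in \eqref{eq:littleo} is at most $\frac2i\sum_{j\geq i/2}(w^j+\sigma^j)$, which proves \eqref{eq:littleo}. The same consequence of finite length is noted in \cite{davis}.

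Next, \eqref{eq:kliter} holds with $\Phi(r)$ proportional to $r^{1-\theta}$. In general this follows from \eqref{eq:Phi} and a finite cover of $\{\norm\lambda\leq\Lambda\}$. In the separable class, $\Lag=L$. In the smooth class, $P^i\in\partial L(X^{i+1})$ and $P^i=O(\Delta_i)$ by \eqref{eq:patched}, so \eqref{eq:kl} can be applied to $L$ directly. Hence, for some $\zeta>0$ and all large $i$,
\[
\zeta r_i^{2\theta}\leq r_{i-m}-r_i.
\]
We conclude as in \cite{ab}. If $\theta=\frac12$, then $r_i\leq r_{i-m}/(1+\zeta)$. If $\nu=2\theta-1>0$, the increment $r_i^{-\nu}-r_{i-m}^{-\nu}$ is at least $\nu\zeta2^{-2\theta}$ when $r_i\geq r_{i-m}/2$, and at least $(2^\nu-1)r_0^{-\nu}$ otherwise. Thus $r_i=O(i^{-1/\nu})$. Finally, \eqref{eq:length} and $\Delta_i\leq\sqrt{r_{i-m}}$ give $\norm{X^{i+1}-\aX}=O(r_{i-m}^{1-\theta})$.
\end{proof}

For the standard filters, nothing has to be assumed about the unknown accumulation points.

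\begin{corollary}[Common spatial filters]
Consider any connected network, any $Q$, any feasible $X^0$ and any inexact solver, under Assumption \ref{ass:main}(b). Let the $g_k$ be of the form \eqref{eq:group}, possibly zero.
\begin{enumerate}
\item For problem \eqref{eq:gevd}, the iterates converge to a single stationary point and \eqref{eq:littleo} holds. If $g_k=0$ for all $k$, they converge linearly, whatever the multiplicities of the generalized eigenvalues.
\item Let $f$ be a strongly convex quadratic. Let there be either no constraint (Wiener filter), or the constraint $X^TD=A_0$ with $A_0$ of full column rank (LCMV). Then the iterates converge linearly to the minimizer.
\end{enumerate}
\end{corollary}
\begin{proof}
The data are semi-algebraic and satisfy Assumption \ref{ass:main}(a). By the Appendix, we may take $\mc G_k=\R^{Q\times Q}$, and Assumption \ref{ass:curv}(a) holds.

1) The constraints are the entries of $X^TR_nX-I$ on and above the diagonal. Arranging $\mu$ in an upper triangular matrix $N$, we get $\aX^T\nabla h(\aX)\mu=N+N^T$. Every feasible point is thus qualified by Proposition \ref{prop:Q}. By \cite[Theorem 1]{lws}, a function $F(X)=\tr(X^TAX)$ with $A$ symmetric, restricted to $\{X^TX=I\}$, satisfies $|F(X)-F(\aX)|^{1/2}=O(\norm{\operatorname{grad}F(X)})$ near each critical point $\aX$. After the substitution $X\mapsto R_n^{1/2}X$, this says that $L$ has exponent $\frac12$ when the $g_k$ vanish.

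2) With $\mu$ arranged in a matrix $N$, we get $\aX^T\nabla h(\aX)\mu=A_0N^T$, which is injective in $N$. The function $\Lag(\cdot,\lambda)$ is strongly convex with a modulus $\omega$ independent of $\lambda$, and $\Lag(\aX,\lambda)=\bar L$. Hence
\[
\Lag(Y,\lambda)-\bar L\leq\tfrac1{2\omega}\dist(0,\partial_X\Lag(Y,\lambda))^2,
\]
so the exponent is $\frac12$. By convexity, the KKT point $\aX$ is the minimizer.
\end{proof}

\section{Counterexamples}
\label{sec:ex}

Proposition \ref{prop:Q} shows that the qualification is needed. We now do the same for Assumptions \ref{ass:main}(b) and \ref{ass:curv}. All three examples are semi-algebraic, have $Q=1$ and satisfy Assumption \ref{ass:main}(a). The nodes update in cyclic order unless stated otherwise.

\subsection{Unbounded numbers of local steps}
\label{sec:powell}

We adapt Powell's example \cite{powell}. Take three fully connected nodes with $X_k=(a_k,u_k)^T$, the constraints $a_k=1$ and $u_k^2\leq9$, and $f=-u_1u_2-u_2u_3-u_3u_1$. The constraints force $G_\B=1$, so each local problem is linear in the single variable $u_q$. Projected gradient steps of size $1/20$ satisfy Definition \ref{def:solver} with $R=c=20$.

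Start from $u=(-2,\frac43,-\frac{10}9)$ and put $(e_{-3},e_{-2},e_{-1})=(1,\frac13,\frac19)$. We choose $n_i$ so that iteration $i$ ends with $u_q=(-1)^i(1+e_i)$, where $e_i/e_{i-1}\in[\frac15,\frac25]$. This is possible by induction. Each solver step increases $(-1)^iu_q$ by $(e_{i-2}-e_{i-1})/20\in(0,e_{i-1}/5]$, and we stop as soon as $(-1)^iu_q\geq1+e_{i-1}/5$.

At each accumulation point, $u\in\{\pm1\}^3$ has exactly two equal entries. The derivative of $f$ in the third has modulus $2$, so the point is not stationary, although the compressed LICQ holds there. Counting each solver step as one DASF iteration gives the same failure with $n_i=1$ and every node updating infinitely often. Neither half of Assumption \ref{ass:main}(b) can thus be dropped, here or in \cite{hb}.

\subsection{Kinks of both signs}

In the next two examples, $f=0$, $n_i=1$ and there is no coupling constraint. We put $b_i=1/(i+10)$ and $\omega_i=\sin\log(i+10)$. Then $b_i-b_{i+1}\geq b_i^2/2$ and $\omega_i-\omega_{i-K}=O(b_i)$, and $(\omega_i)_i$ has no limit along any arithmetic progression.

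Take $K=2$ and write $X_k=(1+s)(1,u,v)^T$. Let $g_k=\min\{|s|,|u|\}$ on the compact set $|s|\leq\frac12$, $|u|\leq2$, $|v|\leq2$, and $g_k=\infty$ elsewhere. In the coordinates $(s,u,v)$, iteration $i$ performs
\begin{align*}
(2b_i,b_i,\omega_{i-2})&\to(0,b_{i+2},\omega_i),\\
(0,b_{i+1},\omega_{i-1})&\to(2b_{i+1},b_{i+1},\omega_{i-1})
\end{align*}
at the updating node and at the other node, respectively. The second move is a multiplication by $G=1+2b_{i+1}$, and the result is the starting configuration of iteration $i+1$.

The cost falls from $b_i$ to $b_{i+1}$ and the step is $O(b_i)$, so (C2) holds. The new block of the updating node minimizes $g_q$, and the cost of the other node is locally constant in $G$. Thus $w^i=0$ and (C3) holds. Yet the coordinates $v$ do not converge. Part 2 of Theorem \ref{th:main} therefore fails without Assumption \ref{ass:curv}.

\subsection{A convex problem on a ring}

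Take a ring of five nodes, with branches $\{q+1,q+2\}$ and $\{q+3,q+4\}$ modulo $5$. Let $g_k(x)=\max\{x_1,1/x_1\}-1$ on $[\frac12,2]\times[-3,3]$, and $\infty$ elsewhere. This function is convex, and equals $e^{|s_k|}-1$ at $X_k=e^{s_k}(1,v_k)^T$.

Before iteration $i$, let $v_q=\omega_{i-5}$,
\[
s_q=(-1)^{i-1}(b_{i-1}-b_i),\qquad s_{q+1}=(-1)^ib_i,
\]
and let the other $s_k$ be zero. The solver sets $(s_q,v_q)=(0,\omega_i)$, multiplies the first branch by $G=\exp((-1)^{i+1}b_{i+1})$, and leaves the second unchanged. This reproduces the pattern for $i+1$.

We have $L(X^i)=e^{b_i}+e^{b_{i-1}-b_i}-2$, which falls by at least $b_i^2/2$. The length of the step lies between $b_i/4$ and $O(b_i)$, so (C2) holds. After the step, node $q$ and the second branch are at minimizers of their costs. The cost of the first branch has derivative $\pm(e^{b_i-b_{i+1}}-e^{b_{i+1}})/G=O(b_i)$ in $G$, so (C3) holds. Again the iterates do not converge. Full connectivity thus cannot be dropped from Assumption \ref{ass:curv}(b), even for convex problems.

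\section{Conclusion}
\label{sec:concl}

DASF with inexact solvers can combine selection penalties with coupling constraints, and it converges to a single filter even when the stationary points form a continuum. For PCA and Max-SNR filters, and for Wiener and full-rank LCMV filters with group penalties, it does so linearly. As in earlier analyses, the statistics are assumed exact, and for non-convex problems the limit is only guaranteed to be a KKT point. How the rate constants depend on the network is left open.

\appendix[Common Per-Node Terms]

We check Definition \ref{def:smooth} and Assumption \ref{ass:curv} for usual choices of $g_k$.

\subsubsection{Terms that are smooth in all directions}
If $\mc G_k=\R^{Q\times Q}$, then Assumption \ref{ass:curv}(a) holds. Write $G=e^\Gamma$, with $\Gamma=G-I+O(\norm{G-I}^2)$. Then
\begin{align*}
g_k(YG)-g_k(Y)&=\int_0^1\inner{E_k(Ye^{s\Gamma})}{\Gamma}\,ds\\
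&=\inner{E_k(Y)}{G-I}+O(\norm{G-I}^2),
\end{align*}
and \eqref{eq:curve} gives $Y^TS=E_k(Y)$ for all $S\in\partial g_k(Y)$.

\subsubsection{Group norms and sparsity constraints}
Let $Z=A_{k,l}^TY$. The derivative of $\norm{Ze^{s\Gamma}}$ at $s=0$ is $\inner{Z^TZ/\norm Z}{\Gamma}$ if $Z\neq0$, and zero if $Z=0$. The map $Z\mapsto Z^TZ/\norm Z$, extended by zero, is positively homogeneous of degree one and smooth away from the origin. It is therefore Lipschitz, and all directions are smooth for \eqref{eq:group}. This remains true after adding the indicator of a closed set invariant under $Y\mapsto Ye^\Gamma$, such as a bound on the rank or on the number of non-zero rows. For $Q=1$, \eqref{eq:group} includes the $\ell_1$ norm.

\subsubsection{Per-node equality constraints}
Let $g_k$ be the indicator of $\{\vartheta=0\}$, where the components of $\vartheta$ have locally Lipschitz gradients that are linearly independent at $\aX_k$. Each $S\in\partial g_k(Y)$ has the form $\nabla\vartheta(Y)\nu$ with $\norm\nu=O(\norm S)$. Expanding $\nu^T(\vartheta(YG)-\vartheta(Y))=0$ gives $\inner{S}{YG-Y}=O(\norm S\norm{G-I}^2)$, which implies Assumption \ref{ass:curv}(a).

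\subsubsection{Convex terms with per-node constraints}
If $g_k$ is convex, so is $\psi$, and the inequality of Assumption \ref{ass:curv}(b) holds with $\rho=0$.

Now let $g_k$ be a finite convex function $\gamma$ plus the indicator of equality and inequality constraints $\vartheta_j$ with locally Lipschitz gradients. Suppose, as in \cite{ns1}, that the matrices $\aX_k^T\nabla\vartheta_j(\aX_k)$ of the active constraints are linearly independent. By \eqref{eq:rule}, each $U\in\partial\psi(G)$ has the form $U'+Y^T\nabla\vartheta(YG)\nu$. Here $U'$ is a bounded subgradient of $G\mapsto\gamma(YG)$, and $\nu$ is admissible at $YG$. Linear independence gives $\norm\nu=O(1+\norm U)$. For $G'\in\dom\psi$ we have $\nu^T(\vartheta(YG')-\vartheta(YG))\leq0$, and so
\begin{align*}
&\psi(G')-\psi(G)\\
&\quad\geq\inner{U'}{G'-G}+\nu^T\big(\vartheta(YG')-\vartheta(YG)\big)\\
&\quad\geq\inner{U}{G'-G}-O(\norm\nu\norm{G'-G}^2).
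\end{align*}
This is the inequality of Assumption \ref{ass:curv}(b).

\begin{thebibliography}{99}

\bibitem{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol. 3, 2011.

\bibitem{p1} C. A. Musluoglu and A. Bertrand, ``A unified algorithmic framework for distributed adaptive signal and feature fusion problems---Part I: Algorithm derivation,'' \emph{IEEE Trans. Signal Process.}, vol. 71, 2023.

\bibitem{p2} C. A. Musluoglu, C. Hovine, and A. Bertrand, ``A unified algorithmic framework for distributed adaptive signal and feature fusion problems---Part II: Convergence properties,'' \emph{IEEE Trans. Signal Process.}, vol. 71, 2023.

\bibitem{ns1} C. Hovine and A. Bertrand, ``A distributed adaptive algorithm for non-smooth spatial filtering problems,'' in \emph{Proc. IEEE ICASSP}, 2023, arXiv:2210.15243.

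\bibitem{ns2} C. Hovine and A. Bertrand, ``A distributed adaptive algorithm for non-smooth spatial filtering problems in wireless sensor networks,'' arXiv:2403.08658, 2024.

\bibitem{hb} C. Hovine and A. Bertrand, ``Distributed adaptive spatial filtering with inexact local solvers,'' arXiv:2405.03277, 2024.

\bibitem{ab} H. Attouch and J. Bolte, ``On the convergence of the proximal algorithm for nonsmooth functions involving analytic features,'' \emph{Math. Program.}, vol. 116, 2009.

\bibitem{abs} H. Attouch, J. Bolte, and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods,'' \emph{Math. Program.}, vol. 137, 2013.

\bibitem{palm} J. Bolte, S. Sabach, and M. Teboulle, ``Proximal alternating linearized minimization for nonconvex and nonsmooth problems,'' \emph{Math. Program.}, vol. 146, 2014.

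\bibitem{bst} J. Bolte, S. Sabach, and M. Teboulle, ``Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence,'' \emph{Math. Oper. Res.}, vol. 43, 2018.

\bibitem{xy} Y. Xu and W. Yin, ``A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion,'' \emph{SIAM J. Imaging Sci.}, vol. 6, 2013.

\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}. Springer, 2009.

\bibitem{bdls} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, ``Clarke subgradients of stratifiable functions,'' \emph{SIAM J. Optim.}, vol. 18, 2007.

\bibitem{abrs} H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, ``Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--{\L}ojasiewicz inequality,'' \emph{Math. Oper. Res.}, vol. 35, 2010.

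\bibitem{davis} D. Davis, ``The asynchronous PALM algorithm for nonsmooth nonconvex problems,'' arXiv:1604.00526, 2016.

\bibitem{lws} H. Liu, W. Wu, and A. M.-C. So, ``Quadratic optimization with orthogonality constraints: explicit {\L}ojasiewicz exponent and linear convergence of line-search methods,'' in \emph{Proc. ICML}, 2016, arXiv:1510.01025.

\bibitem{powell} M. J. D. Powell, ``On search directions for minimization algorithms,'' \emph{Math. Program.}, vol. 4, 1973.

\end{thebibliography}
\end{document}
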